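\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\dist}{\operatorname{dist}}

\title[Projected consensus for analytic equations]{Local convergence of projected consensus for analytic equations on switching directed graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Each of $m$ agents knows one closed real analytic submanifold of $\R^n$ and moves on it according to the projected consensus flow. The graph may be directed and time-varying, provided that its weights are bounded and that it is uniformly strongly connected over time windows of fixed length. We prove that every common point of the manifolds is stable, and that agents starting near such a point converge to a common point at a polynomial rate. Neither convexity nor transversality is assumed. In discrete time, with self-weights bounded away from zero, the same holds for arbitrary closed subanalytic sets. The proof rests on an approximate Pythagorean theorem: near a common point of finitely many closed subanalytic sets there is a single strongly convex function which every nearest-point step of length $\ell$ decreases by $\frac12\ell^2\log(1/\ell)+O(\ell^2)$. It also follows that successive projections onto such sets converge locally, in whatever order they are applied. So does incremental gradient descent near a common zero of finitely many nonnegative analytic functions, for any constant step below the linear stability limit.
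\end{abstract}

\maketitle

\section{Introduction}

Anderson, Mou, Morse and Helmke \cite{AMMH} showed how a network can solve a linear equation by following a gradient flow. Agent $i$ is confined to the solution set $\M_i$ of its own equation, and the network descends the disagreement $\frac12\sum\|x_i-x_j\|^2$, summed over the edges of a fixed undirected graph. They emphasize that convergence follows from the theorem of \L ojasiewicz on analytic gradient flows \cite{Lo}, and they end by proposing that other problems be treated as consensus problems on manifolds.

Two separate explanations are known for the convergence of such algorithms. The one just mentioned allows any analytic manifolds, but it needs a cost function, which directed or switching links in general destroy. The other is that projection onto a convex set does not increase the distance to any solution. This explanation survives directed and switching links, and underlies \cite{NOP,MLM,SAH} and the extension to paracontractions in \cite{FM}. It fails for curved manifolds, where a projection can increase the distance to a solution.

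This paper shows that near a solution the advantages of both are available together. For any finite family of closed subanalytic sets through a point, we construct one strongly convex function that is decreased by projection onto each of them. This function takes the place of squared distance in the convex theory. It gives local convergence on switching directed graphs, however degenerate the intersection of the sets may be.

The question is already of interest for a single processor that projects onto the sets in turn. For nonconvex sets, local linear convergence is known under transversality or metric subregularity, together with regularity of the sets \cite{LLM,LTT}. Without transversality, arguments of \L ojasiewicz type cover averaged projections onto prox-regular semialgebraic sets \cite{ABS}. Noll and Rondepierre \cite{NR} prove convergence of alternating projections for two subanalytic sets under an additional H\"older regularity hypothesis. Drusvyatskiy, Ioffe and Lewis \cite{DIL} show that, for two semialgebraic sets, the distance of the iterates to the intersection tends to zero. In these last three results the algorithm decreases a natural cost, and cyclic projection onto three sets has no such cost. To our knowledge, its local convergence was not known even for three algebraic manifolds. We obtain it for any finite number of closed subanalytic sets and any order. Some restriction on the sets is needed, since for general closed sets alternating projections can have a continuum of cluster points \cite{BN}.

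The construction uses the Lipschitz stratifications of Mostowski and Parusi\'nski \cite{Mo,Pa} and resolution of singularities. The idea of controlling products of projections by a function whose gradient is tangent to all the sets, and of building it by Whitney extension, is due to Kirchheim, Kopeck\'a and M\"uller \cite{KKM}, who treated linear subspaces. Lai and Song \cite{LS} have applied Lipschitz stratification methods to subgradient sequences. The new ingredient here is a logarithmic weight that accommodates all orders of contact at once.

Section 2 sets up the algorithms and states the results. Section 3 proves them, Section 4 derives a rate of convergence, and Section 5 lists some questions that remain.

\section{The consensus equations and their Lyapunov function}

Let $\M_1,\dots,\M_m$ be closed subanalytic subsets of $\R^n$, and let $\mathcal Z=\bigcap_i\M_i$ be nonempty. The class contains all closed semialgebraic sets, all closed analytic submanifolds, and all sets defined by finitely many analytic equations and nonstrict inequalities; see \cite{BM}. Write $\pi_i(x)$ for the set of points of $\M_i$ nearest to $x$, and $B(p,r)$ for the open ball.

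If the $\M_i$ are analytic submanifolds, let $P_i(x)$ be the orthogonal projection onto the tangent space of $\M_i$ at $x$. With directed, time-varying weights, the flow of \cite{AMMH} becomes
\begin{equation}\label{flow}
\dot x_i=-P_i(x_i)\sum_j w_{ij}(t)(x_i-x_j),\qquad x_i(0)\in\M_i .
\end{equation}
Here the $w_{ij}$ are nonnegative, measurable and bounded. For general $\M_i$ we use the iteration of \cite{NOP},
\begin{equation}\label{iter}
x_i(t+1)\in\pi_i\Big(\sum_j w_{ij}(t)x_j(t)\Big),
\end{equation}
where $w_{ij}\ge0$, $\sum_jw_{ij}=1$ and $w_{ii}\ge\gamma>0$. Any nearest point may be chosen.

In either case we call the network \emph{uniformly connected} if there are $T,\gamma>0$ with the following property. For each integer $k\ge0$, draw an arc from $j$ to $i$ when the integral, or sum, of $w_{ij}$ over the window $[kT,(k+1)T)$ is at least $\gamma$. Then the resulting graph is strongly connected.

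\begin{thm}\label{main}
Let $p\in\mathcal Z$ and let the network be uniformly connected. Consider \eqref{flow} for closed analytic submanifolds, or \eqref{iter} for closed subanalytic sets. There is $\delta_0>0$, depending only on the sets and on $p$, such that if $\max_i\|x_i(0)-p\|\le\delta$ with $0<\delta<\delta_0$, then
\[
\|x_i(t)-p\|\le\delta\sqrt{\log(1/\delta)}\qquad\text{for all $i$ and all $t\ge0$,}
\]
and all the $x_i(t)$ converge to one point $x^*\in\mathcal Z$.
\end{thm}

To see what is needed, suppose that a function $U$ has gradient tangent to every $\M_i$. Then $P_i$ drops out of $\frac d{dt}U(x_i)$, and if $U$ is convex, $\max_iU(x_i)$ cannot increase. For affine subspaces through $p$, the function $\|x-p\|^2$ will do. For the plane curve $v=u^k$ one can take $u^2+kv^2$, but this choice depends on $k$. On the other hand, the vector field
\[
\big(u\log(1/|u|),\;v\log(1/|v|)\big)
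\]
is tangent to all these curves simultaneously, and near the origin it is the gradient of a convex function. The next theorem says that something similar is always possible. Put
\[
\lambda(h)=h\log(1/\|h\|),\qquad \lambda(0)=0 .
\]

\begin{thm}\label{lyap}
Let $\M_1,\dots,\M_m$ be closed subanalytic sets containing $p$. There are $r_0,C>0$ and a $C^1$ function $U$ on $B(p,r_0)$, with $U(p)=0$ and $\nabla U(p)=0$, such that the following hold for points of this ball.
\begin{enumerate}
\item[(i)] If $y\in\M_i$ and $\M_i$ is a $C^1$ submanifold near $y$, then $\nabla U(y)$ is tangent to $\M_i$.
\item[(ii)] If $y\in\pi_i(x)$ and $\ell=\|x-y\|$, then
\[
\|\nabla U(x)-\nabla U(y)-\lambda(x-y)\|\le C\ell,\qquad
\big|U(x)-U(y)-\tfrac12\ell^2\log\tfrac1\ell\big|\le C\ell^2 .
\]
\item[(iii)] If $x,z\in B(p,r)$ with $r\le r_0$, and $\ell=\|z-x\|$, then
\[
\big(\tfrac12\log\tfrac1r-C\big)\ell^2\le U(z)-U(x)-\nabla U(x)^\top(z-x)\le\big(\tfrac12\log\tfrac1\ell+C\big)\ell^2 .
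\]
\end{enumerate}
\end{thm}

The agents do not need to know $U$, which enters only the analysis. Since it does not depend on the algorithm, it has other uses.

\begin{cor}\label{proj}
Let $p\in\mathcal Z$, let $(i_k)$ be any sequence of indices, and let $\alpha_k\in[\alpha,1]$ with $\alpha>0$. If $x_0$ is close enough to $p$, then every sequence with
\[
x_{k+1}\in(1-\alpha_k)x_k+\alpha_k\pi_{i_k}(x_k)
\]
converges. Its limit lies in each $\M_i$ that is used infinitely often.
\end{cor}

\begin{cor}\label{grad}
Let $f_1,\dots,f_m$ be nonnegative analytic functions near $p$ with $f_i(p)=0$. Let $h>0$ satisfy $h\max_i\|\nabla^2f_i(p)\|<2$. If $x_0$ is close enough to $p$, then for every sequence of indices the iteration
\[
x_{k+1}=x_k-h\nabla f_{i_k}(x_k)
\]
converges. Its limit is a zero of each $f_i$ that is used infinitely often.
\end{cor}

No Polyak--\L ojasiewicz or quadratic growth condition is imposed in Corollary \ref{grad}, and the step does not tend to zero.

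\section{Proof of Main Results}

We first deduce Theorem \ref{main} and the corollaries from Theorem \ref{lyap}, following the pattern familiar from the convex case. We then construct $U$.

Set $r=\min(r_0,e^{-2C-2})$. By (ii) and (iii),
\begin{align}
U(z)&\ge U(x)+\nabla U(x)^\top(z-x)+\|z-x\|^2 &&(x,z\in B(p,r)),\label{cvx}\\
U(y)&\le U(x)-\|x-y\|^2 &&(x\in B(p,r/2),\ y\in\pi_i(x)).\label{dec}
\end{align}
In \eqref{dec} we used $\|x-y\|\le\|x-p\|$. Also $\rho^2\le U(x)\le\rho^2\log(1/\rho)$ when $\rho=\|x-p\|<r$. For $0<\delta<\delta_0:=r^2/4$, define
\[
K_\delta=\{x\in B(p,r):U(x)\le\delta^2\log(1/\delta)\}.
\]
This set contains the closed ball of radius $\delta$ about $p$. It lies in the closed ball of radius $\delta\sqrt{\log(1/\delta)}\le\sqrt\delta<r/2$. It is compact and convex, and by \eqref{dec} it is invariant under every $\pi_i$.

\medskip
\noindent{\bf Proof of Theorem \ref{main}:}
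Along \eqref{flow}, property (i) and \eqref{cvx} give
\begin{equation}\label{dU}
\frac d{dt}U(x_i)=\sum_jw_{ij}\nabla U(x_i)^\top(x_j-x_i)\le\sum_jw_{ij}\big(U(x_j)-U(x_i)\big)-g_i,
\end{equation}
where $g_i=\sum_jw_{ij}\|x_j-x_i\|^2$. For \eqref{iter}, apply \eqref{cvx} with base point $v=\sum_jw_{ij}x_j(t)$, average over $j$, and use \eqref{dec}. The result is
\begin{equation}\label{dU2}
U(x_i(t+1))\le\sum_jw_{ij}U(x_j(t))-g_i,
\end{equation}
where now
\[
g_i=\sum_jw_{ij}\|x_j(t)-v\|^2+\|v-x_i(t+1)\|^2=\sum_jw_{ij}\|x_j(t)-x_i(t+1)\|^2 .
\]
In both cases $\mu(t)=\max_iU(x_i(t))$ is nonincreasing. The states therefore remain in $K_\delta$, and the flow exists for all time. This proves the stability bound.

Let $I_k$ be the integral, or sum, of $\sum_ig_i$ over the $k$th window. For $t\ge kT$ put $e_i(t)=\mu(kT)-U(x_i(t))\ge0$. With $W$ a bound for $\sum_jw_{ij}$, inequalities \eqref{dU} and \eqref{dU2} imply respectively
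\[
\dot e_i\ge-We_i+\sum_jw_{ij}e_j+g_i,\qquad e_i(t+1)\ge\sum_jw_{ij}e_j(t)+g_i .
\]
Hence there is $c\in(0,1)$, independent of $k$, with three properties. Some $e_i((k+1)T)$ is at least $cI_k$. Within a window, no $e_j$ falls below $c$ times its value at the start. If a window has an arc from $j$ to $i$, then $e_i$ at its end is at least $c$ times $e_j$ at its start.

By strong connectivity, the lower bound reaches a new agent in each later window until it has reached them all. Thus $\mu(kT)-\mu((k+m)T)\ge c^mI_k$, and
\begin{equation}\label{sum}
\sum_kI_k\le mc^{-m}\mu(0).
\end{equation}
In the $k$th window each state moves by $O(\sqrt{I_k})$. This follows from the Cauchy--Schwarz inequality for \eqref{flow}, and from $w_{ii}\ge\gamma$ for \eqref{iter}. For each arc of the window, the corresponding squared distance in $g_i$ is at most $I_k/\gamma$ at some time. Consequently
\begin{equation}\label{diam}
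\max_{i,j}\|x_i(kT)-x_j(kT)\|=O(\sqrt{I_k})\to0 .
\end{equation}
Since $x_i(kT)\in\M_i$ for $k\ge1$, along a subsequence all states tend to one point $x^*\in\mathcal Z$. The stability bound, applied at $x^*$ in place of $p$, shows that the whole trajectory converges to $x^*$. \qed

\medskip
\noindent{\bf Proof of Corollary \ref{proj}:}
The iterates stay in $K_\delta$. By convexity and \eqref{dec}, each step decreases $U$ by at least $\alpha\dist(x_k,\M_{i_k})^2$. So $\dist(x_k,\M_{i_k})\to0$.

Let $q$ be a cluster point and $J=\{i:q\in\M_i\}$. A small ball about $q$ has positive distance from the remaining sets. For large $k$, therefore, $i_k\in J$ whenever $x_k$ is in this ball. Theorem \ref{lyap}, applied at $q$ to the sets indexed by $J$, provides arbitrarily small neighborhoods of $q$ that are invariant under such steps. Hence $x_k\to q$, and eventually only indices in $J$ are used. \qed

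\medskip
\noindent{\bf Proof of Corollary \ref{grad}:}
Apply Theorem \ref{lyap} at $(p,0)\in\R^{n+1}$ to the hyperplane $\R^n\times\{0\}$ and the graphs of the $f_i$ over a small closed ball. Put $u(x)=U(x,0)$. Then $u$ satisfies (iii), and $\nabla U(x,0)=(\nabla u(x),0)$ by (i). Let $f$ be any of the $f_i$. The nearest point of the hyperplane to $(x,f(x))$ is $(x,0)$, so (ii) gives
\[
\nabla U(x,f(x))=\big(\nabla u(x),\,f\log(1/f)\big)+O(f).
\]
This vector is tangent to the graph of $f$. Therefore
\begin{equation}\label{euler}
\nabla u^\top\nabla f=f\log(1/f)+O(f).
\end{equation}

Choose $L$ with $\max_i\|\nabla^2f_i(p)\|<L<2/h$. Near $p$ we have $0\le f(x-\nabla f/L)\le f-\|\nabla f\|^2/(2L)$, so the length $\ell$ of a step satisfies $\ell^2\le2Lh^2f$. The upper bound in (iii) is increasing in $\ell$ for small $\ell$. Combining it with \eqref{euler},
\[
u(x-h\nabla f)\le u(x)-h\big(1-\tfrac{hL}2\big)f\log(1/f)+O(f)\le u(x)-f(x)
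\]
for $x$ near $p$. Small sublevel sets of $u$ are thus invariant, and $f_{i_k}(x_k)\to0$. If $x_0$ is close enough to $p$, the condition on $h$ also holds at every cluster point $q$. The proof ends as for Corollary \ref{proj}, with $J=\{i:f_i(q)=0\}$. \qed

\bigskip

We turn to Theorem \ref{lyap}. The plan is to sum quadratic functions over all scales, which gives a function with the required second order behavior. We then show that its gradient fails to be tangent only by a Lipschitz error. Such an error is small compared with $\lambda$, and Whitney extension removes it.

Take $p=0$, $r_0=1/4$, and let $B$ be the closure of $B(0,r_0)$. We use four published results.

\medskip
\noindent(A) \emph{Lipschitz stratification} \cite{Pa}. There are compact subanalytic sets $X^0\subset\dots\subset X^{n-1}\subset B$, with $0\in X^0$, having the following properties. Put $X^{-1}=\emptyset$, $X^n=\R^n$ and $d_j(x)=\dist(x,X^j)$. Each $S^j=X^j\setminus X^{j-1}$ is empty or an analytic manifold of dimension $j$. If $y\in\M_i\cap S^j$ is interior to $B$, then a neighborhood of $y$ in $S^j$ lies in $\M_i$.

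For $y\in S^j$ let $T_y$ be the tangent space of $S^j$. Call a vector field $\eta$ on $\R^n$ \emph{tangent} if $\eta(x)\in T_x$ for all $x$. For $j\ge1$, $y\in S^j$ and $v\in T_y$, there is a tangent field with
\begin{equation}\label{ext}
\eta(y)=v,\qquad \operatorname{Lip}\eta\le C\|v\|/d_{j-1}(y).
\end{equation}
This is the extension property of a Lipschitz stratification of $B$ compatible with $\{0\}$ and the $\M_i\cap B$, applied to the field equal to $v$ at $y$ and to $0$ on $X^{j-1}$.

\medskip
\noindent(B) \emph{Decomposition into pieces} \cite{Ku}. Each $S^j$ with $j<n$ is a finite union of sets $\Gamma$, called \emph{pieces}, such that any $z,z'\in\Gamma$ are joined by a path in $\Gamma$ of length at most $C\|z-z'\|$. The pieces of $S^0$ are points.

\medskip
\noindent(C) \emph{Uniformization and resolution} \cite{BM}. Given a compact subanalytic set $Y$ and finitely many polynomials, one can write $Y$ as a finite union of sets $\sigma([-1,1]^N)$. Here $\sigma$ is an analytic map from a neighborhood of the cube into $Y$. Each of the polynomials, composed with $\sigma$, is identically zero or is a monomial times a nowhere vanishing analytic function.

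\medskip
\noindent(D) \emph{Whitney extension} \cite{Gl}. Let $w$ be a vector field on a set $Y\subset\R^n$ with
\[
\|w(x)-w(z)\|\le A\|x-z\|,\qquad |w(x)^\top(z-x)|\le A\|z-x\|^2\qquad(x,z\in Y).
\]
Then there is $G\in C^1(\R^n)$ with $\nabla G=w$ on $Y$ and $\operatorname{Lip}\nabla G\le C_nA$.

\medskip
From now on, $C$ and the constants in $O(\cdot)$ do not depend on the points or scales under consideration. Let $Q_y$ be the orthogonal projection onto $T_y^\perp$. Since $Q_z\eta(z)=0$ for a tangent field, \eqref{ext} gives
\begin{equation}\label{angle}
\|Q_z(I-Q_y)\|\le C\|z-y\|/d_{j-1}(y)\qquad(y\in S^j,\ j\ge1,\ z\in\R^n).
\end{equation}
If also $z\in S^j$, the tangent spaces have equal dimension, and the left side equals $\|Q_z-Q_y\|$. Integrating this bound along a path supplied by (B), we get
\begin{equation}\label{flat}
\|Q_y(z-y)\|\le C\|z-y\|^2/d_{j-1}(y)\qquad(y,z\text{ in one piece of }S^j,\ j\ge1).
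\end{equation}

For each $x\in B$ fix nearest points $y_j\in X^j$, for $j=0,\dots,n$. A \emph{scale} is a number $s=e^{-k}$, $k=0,1,2,\dots$. Let $j(x,s)$ be the least $j$ with $d_j(x)\le s$. For this $j$ we have $y_j\in S^j$. Define
\[
R(x,\ell)=\sum_{s\ge\ell}\big(I-Q_{y_{j(x,s)}}\big),\qquad 0<\ell\le1 .
\]
This matrix is symmetric and positive semidefinite. Call a $C^1$ function $U$ \emph{admissible} if
\begin{equation}\label{adm}
\nabla U(z)-\nabla U(x)=\lambda(z-x)-R(x,\ell)(z-x)+O(\ell),\qquad \ell=\|z-x\|,
\end{equation}
for distinct $x,z\in B$. Adding a function with Lipschitz gradient preserves admissibility.

\begin{lem}\label{L1}
If $\|z-x\|\le\ell$, then $\|Q_zR(x,\ell)\|\le C$. Moreover, an admissible function exists.
\end{lem}

\noindent{\bf Proof of Lemma \ref{L1}:}
Consider a scale $s\ge\ell$ and put $j=j(x,s)$. If $j=0$, the corresponding term of $R$ vanishes. Otherwise $s<d_{j-1}(x)$ and $\|z-y_j\|\le2s$, and we claim that
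\[
\|Q_z(I-Q_{y_j})\|\le Cs/d_{j-1}(x).
\]
For $s\le d_{j-1}(x)/2$ this follows from \eqref{angle}. For larger $s$ it holds because the left side is at most $1$. Summing a geometric series for each $j$ proves the first assertion.

For each scale $s$ take a smooth partition of unity $(\chi_c)$ of bounded overlap, with $\chi_c$ supported in $B(c,s)$ and $\|D^k\chi_c\|\le Cs^{-k}$ for $k\le3$. For each center $c$, let $j$ be least with $d_j(c)\le2s$, and let $y(c)\in S^j$ be a nearest point of $X^j$. Put
\[
q_c(z)=\tfrac12\|Q_{y(c)}(z-y(c))\|^2,\qquad u_s=\sum_c\chi_cq_c,\qquad U=\sum_su_s .
\]
Then $\|D^ku_s\|\le Cs^{2-k}$ for $0\le k\le3$, so $U$ is $C^1$. Using Taylor's formula for $s\ge\ell$ and the gradient bound for $s<\ell$, we obtain
\[
\nabla U(z)-\nabla U(x)=\sum_{s\ge\ell}\nabla^2u_s(x)(z-x)+O(\ell).
\]
There are $\log(1/\ell)+O(1)$ scales $s\ge\ell$. It is therefore enough to prove
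\begin{equation}\label{dini}
\sum_s\big\|\nabla^2u_s(x)-Q_{y_{j(x,s)}}\big\|\le C .
\end{equation}

Fix $j$ and consider the scales with $j(x,s)=j$. Write $d=d_{j-1}(x)$, with $d=\infty$ if $j=0$. At most three of these scales exceed $d/10$, and each contributes $O(1)$. At any of the others, every center with $\|c-x\|\le s$ has $y(c)\in S^j$ and $\|y(c)-x\|\le3s$. If $j=n$, both matrices in \eqref{dini} are then zero.

If $j<n$, let $q(z)=\frac12\|Q_{y_j}(z-x)\|^2$ and differentiate $u_s-q=\sum_c\chi_c(q_c-q)$ twice at $x$. This gives
\[
\|\nabla^2u_s(x)-Q_{y_j}\|\le C\max_{\|c-x\|\le s}\Big(\|Q_{y(c)}-Q_{y_j}\|+s^{-1}\|Q_{y(c)}(x-y(c))\|\Big).
\]
The first term is $O(s/d)$ by \eqref{angle}. For the second, let $\Gamma$ be a piece containing $y(c)$ and put $g_\Gamma=\dist(x,\Gamma)\le3s$. Applying \eqref{flat} to $y(c)$ and to points of $\Gamma$ that nearly attain this distance, we find
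\[
\|Q_{y(c)}(x-y(c))\|\le g_\Gamma+Cs^2/d .
\]
Both estimates hold trivially for $j=0$. The contribution of the scale $s$ is thus at most
\[
C\Big(\frac sd+\sum_{\Gamma:\ g_\Gamma\le3s}\frac{g_\Gamma}s\Big).
\]
These are terms of geometric series, and there are finitely many pieces. This proves \eqref{dini}. \qed

\medskip
The next lemma is the reason for the logarithm.

\begin{lem}\label{L2}
For each $k$ there is $C$ such that, for any $z_1,\dots,z_k\in B$, there are vectors $v(z_a)\in T_{z_a}$ with
\[
\|v(z_a)-v(z_b)-\lambda(z_a-z_b)\|\le C\|z_a-z_b\|\qquad\text{for all }a,b.
\]
\end{lem}

\noindent{\bf Proof of Lemma \ref{L2}:}
The graph of the map $(z_a)_a\mapsto(d_j(z_a))_{a,\,0\le j<n}$ over $B^k$ is compact and subanalytic. Apply (C) to this graph, taking as polynomials the coordinates $d_j(z_a)$ and the components of all the differences $z_a-z_b$. Write the given configuration as $\sigma(u)$. For small $|t|$ move it along the curve
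\[
u_l(t)=u_l|u_l|^{-t},
\]
with $u_l(t)=0$ if $u_l=0$. Whether $d_j(z_a(t))$ vanishes does not depend on $t$. So each $z_a(t)$ stays in its stratum, and $v(z_a)=\dot z_a(0)$ lies in $T_{z_a}$.

Let $\varphi$ be a component of $z_a-z_b$. If it vanishes at $t=0$, it vanishes along the curve. Otherwise it is a monomial $u^\nu$ times a function bounded away from zero and infinity on the cube. The velocities $\dot u_l=u_l\log(1/|u_l|)$ are bounded, so at $t=0$
\[
\dot\varphi=\varphi\big(\log(1/|u^\nu|)+O(1)\big)=\varphi\log(1/|\varphi|)+O(|\varphi|).
\]
Finally, with $\ell=\|z_a-z_b\|\ge|\varphi|$, we have $|\varphi|\log(\ell/|\varphi|)\le\ell$. Hence $\dot\varphi=\varphi\log(1/\ell)+O(\ell)$. \qed

\medskip
To exploit this we need to recognize the values of Lipschitz tangent fields.

\begin{lem}\label{L3}
Let $x\in S^j\cap B$ with $j\ge1$. Suppose that $a\in\R^n$ satisfies $\|Q_{y_i}a\|\le A\,d_i(x)$ for $0\le i<j$. Then there is a tangent field $\eta$ with $\operatorname{Lip}\eta\le CA$ and $\|a-\eta(x)\|\le CA\,d_{j-1}(x)$.
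\end{lem}

\noindent{\bf Proof of Lemma \ref{L3}:}
We obtain $a-\eta(x)=O(A\,d_i(x))$ by induction on $i<j$. For $i=0$ take $\eta=0$, since $Q_{y_0}=I$. Suppose that $\eta$ works for $i-1$. If $d_i(x)\ge d_{i-1}(x)/2$, it also works for $i$.

Otherwise $y_i\in S^i$ and $d_{i-1}(y_i)\ge d_{i-1}(x)/2$. The vector $(I-Q_{y_i})(a-\eta(y_i))$ has norm $O(A\,d_{i-1}(x))$. By \eqref{ext} it is the value at $y_i$ of a tangent field $\eta'$ with Lipschitz constant $O(A)$. Then $a-(\eta+\eta')(y_i)=Q_{y_i}a$. Since $\|x-y_i\|=d_i(x)$, the field $\eta+\eta'$ works for $i$. \qed

\begin{lem}\label{L4}
Let $U$ be admissible and $0\le j<n$. If $w(x)=Q_x\nabla U(x)$ vanishes on $X^{j-1}$, then $w$ is Lipschitz on $X^j$.
\end{lem}

\noindent{\bf Proof of Lemma \ref{L4}:}
Let $x,x'\in S^j$. Apply Lemma \ref{L2} to the points $x,x',y_0,\dots,y_{j-1}$, and put $a=\nabla U(x)-v(x)$. For any point $z\neq x$ in this list, subtracting the estimate of Lemma \ref{L2} from \eqref{adm} cancels the logarithmic terms:
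\[
\nabla U(z)-v(z)=a-R(x,\|z-x\|)(z-x)+O(\|z-x\|).
\]
Multiply by $Q_z$, and use $Q_zv(z)=0$ and Lemma \ref{L1}. We get
\begin{equation}\label{key}
w(z)=Q_za+O(\|z-x\|),
\end{equation}
which also holds for $z=x$. If $j=0$, then $Q_x=Q_{x'}=I$ and the proof is complete.

If $j\ge1$, then $w(y_i)=0$ for $i<j$, so \eqref{key} verifies the hypothesis of Lemma \ref{L3}. Thus $a=\eta(x)+b$, where $\eta$ is a tangent field with bounded Lipschitz constant and $b=O(d_{j-1}(x))$. Since $Q_x\eta(x)=0$ and $Q_{x'}\eta(x')=0$,
\[
w(x)=Q_xb,\qquad w(x')=Q_{x'}b+O(\|x'-x\|).
\]
Now \eqref{angle} gives $w(x')-w(x)=O(\|x'-x\|)$. The bound $w(x)=O(d_{j-1}(x))$ covers pairs with one point in $X^{j-1}$. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{lyap}:}
Start with an admissible $U$, and treat the pieces one at a time, beginning with those of $S^0$, then those of $S^1$, and so on. Suppose that $w$ vanishes on the union $Y$ of the pieces already treated, and let $\Gamma\subset S^j$ be the next piece. Then $X^{j-1}\subset Y\subset X^j$, so $w$ is Lipschitz on $Y\cup\Gamma$ by Lemma \ref{L4}.

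We check that $|w(x)^\top(z-x)|\le C\|z-x\|^2$ on $Y\cup\Gamma$. If $x\in Y$, the left side is zero. If $x\in\Gamma$ and $z\in Y$, then $\|w(x)\|\le C\|z-x\|$. If $x$ and $z$ are distinct points of $\Gamma$, then $j\ge1$, $w(x)=Q_xw(x)$ and $\|w(x)\|\le Cd_{j-1}(x)$, so \eqref{flat} gives the bound.

Let $G$ be supplied by (D) for the set $Y\cup\Gamma$. The function $U-G$ is admissible, and its gradient belongs to $T_x$ at every $x\in Y\cup\Gamma$. After finitely many steps we have an admissible $U$ with $\nabla U(x)\in T_x$ for all $x\in B$. In particular $\nabla U(0)=0$, and we normalize $U(0)=0$. Property (i) follows from (A).

Let $y\in\pi_i(x)$. The stratum through $y$ lies locally in $\M_i$, so $h=x-y$ satisfies $h=Q_yh$. By Lemma \ref{L1} and symmetry, $R(y,\cdot)Q_y$ is bounded. Hence \eqref{adm} becomes
\[
\nabla U(y+th)=\nabla U(y)+\lambda(th)+O(t\|h\|),\qquad0<t\le1 .
\]
The case $t=1$ is the first part of (ii). Taking the inner product with $h$, using $\nabla U(y)^\top h=0$, and integrating in $t$ gives the second.

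Finally let $\|x\|<r$ and $\ell\le2r$. The terms of $R(x,\ell)$ with $s\ge r$ vanish, because $d_0(x)<r$. So the eigenvalues of $\log(1/\ell)I-R(x,\ell)$ lie between $\log(1/r)-C$ and $\log(1/\ell)$. Integrating \eqref{adm} along the segment from $x$ to $z$ yields (iii). \qed

\section{Convergence rates}

By \eqref{sum} and \eqref{diam}, the states come close to $\mathcal Z$ after a controlled time. To obtain a rate we must show that they move little afterwards. This requires knowing how the constant of Theorem \ref{lyap} depends on the base point. We keep $p=0$ and the stratification of Section 3.

\begin{lem}\label{L5}
Let $q\in\mathcal Z\cap S^j$ with $j\ge1$ and $\|q\|<1/8$, and put $\Lambda=\log(1/d_{j-1}(q))$. Then Theorem \ref{lyap} holds at $q$ with radius $1/8$ and with constant $O(\Lambda)$, uniformly in $q$.
\end{lem}

\noindent{\bf Proof of Lemma \ref{L5}:}
Adjoin $q$ to every $X^i$, $i\geq0$, so that it becomes a point of $S^0$ and a piece of its own. The distance $d_i$ is replaced by $\min(d_i,\|\cdot-q\|)$. Property \eqref{ext} persists with a uniform constant: multiply the old field by $\min(1,\|\cdot-q\|/\|y-q\|)$. Hence \eqref{angle} persists. So does \eqref{flat}, because the distances have decreased. Lemmas \ref{L1} and \ref{L3} therefore hold with uniform constants.

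In Lemma \ref{L2} we must now arrange that $v(q)=0$. Apply that lemma, for the old stratification, to the given points together with $q$ and the nearest points $y_0,\dots,y_{j-1}$ belonging to $q$. Then
\[
\|Q_{y_i}v(q)\|\le\|v(q)-v(y_i)\|\le C\Lambda\,d_i(q)\qquad(i<j).
\]
Lemma \ref{L3} gives an old tangent field with Lipschitz constant $O(\Lambda)$ whose value at $q$ is within $O(\Lambda d_{j-1}(q))$ of $v(q)$. The difference lies in $T_q$. One more use of \eqref{ext} thus gives an old tangent field $\eta$ with $\eta(q)=v(q)$ and $\operatorname{Lip}\eta=O(\Lambda)$. Replacing $v$ by $v-\eta$ proves Lemma \ref{L2} for the new stratification, with constant $O(\Lambda)$.

The Lipschitz constant in Lemma \ref{L4} is at most a fixed multiple of one plus the sum of the constants in Lemma \ref{L2} and \eqref{adm}. The bound in (D) is linear, and the number of corrections is bounded. The final constant is therefore $O(\Lambda)$. \qed

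\medskip
Recall that $\delta_0=\frac14\min(r_0,e^{-2C-2})^2$. Lemma \ref{L5} thus provides $K\ge1$ with the following property: if all states are within $\delta\le d_{j-1}(q)^K$ of $q$ at some time, they remain within $\sqrt\delta$ of $q$.

We remove the restriction on $\delta$ by the \L ojasiewicz inequality \cite{BM}. It states that if $f,g$ are continuous subanalytic functions on a compact subanalytic set, and $f$ vanishes wherever $g$ does, then $|f|\le C|g|^\kappa$ for some $\kappa\in(0,1]$. In our situation it gives
\begin{align}
\dist(q,\mathcal Z\cap X^{j-1})&\le C\,d_{j-1}(q)^\kappa&&(q\in\mathcal Z\cap B,\ j\ge1),\label{sep}\\
\dist(x,\mathcal Z)&\le C\max_i\dist(x,\M_i)^\kappa&&(x\in B).\label{err}
\end{align}

Suppose that all states are within $\delta$ of $q\in\mathcal Z\cap S^j$, with $\delta$ and $\|q\|$ small. If $j=0$, then $q=0$, and the states remain within $\sqrt\delta$ of $q$. The same is true if $j\ge1$ and $\delta\le d_{j-1}(q)^K$. In the remaining case let $q'$ be a nearest point of $\mathcal Z\cap X^{j-1}$ to $q$. Then $\|q'\|\le2\|q\|$, and by \eqref{sep} the states are within $C\delta^{\kappa/K}$ of $q'$. Since $q'$ lies in a lower stratum, this case can occur at most $n$ times in succession. Hence, for a fixed $\beta>0$, all later states lie in one ball of radius $C\delta^\beta$.

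Now let $t$ be large. By \eqref{sum} there is $k$ with $1\le k\le t/T$ and $I_k=O(1/t)$. By \eqref{diam} and \eqref{err}, at time $kT$ all states are within $O(t^{-\kappa/2})$ of one point of $\mathcal Z$ near $p$. All later states, and their limit, then lie in a ball of radius $O(t^{-\beta\kappa/2})$.

The argument also applies to Corollary \ref{proj} when every index occurs in each window of $T$ steps. In that case let $I_k$ be the sum of $\dist(x_l,\M_{i_l})^2$ over the $k$th window. The $I_k$ are summable, and $\dist(x_{kT},\M_i)=O(\sqrt{I_k})$ for every $i$. We have proved the following.

\begin{thm}\label{rate}
Under the hypotheses of Theorem \ref{main}, and after decreasing $\delta_0$ if necessary, there is $\theta>0$, depending only on the sets and on $p$, such that
\[
\max_i\|x_i(t)-x^*\|=O(t^{-\theta}).
\]
The sequences of Corollary \ref{proj} converge at the same rate if they start close enough to $p$ and every index occurs in each window of some fixed length.
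\end{thm}

\begin{remark}
No exponent serves for all families of sets. For alternating projections between the plane curves $v=0$ and $v=u^k$, $k\ge2$, successive points $(u_t,0)$ with small $u_t>0$ satisfy $u_t=u_{t+1}+ku_{t+1}^{2k-1}$. Hence $u_t$ is of order $t^{-1/(2k-2)}$. In particular, the exponential convergence of the linear case does not carry over.
\end{remark}

\section{Conclusions}

Near a solution, consensus on analytic manifolds tolerates directed and switching links just as consensus on affine subspaces does. Several matters are left open.

The results are local, and some such restriction is unavoidable. Even on an undirected graph, the disagreement can have local minima that are not solutions. Directed graphs add further obstructions, already when every $\M_i$ is the same sphere \cite{ST}. Our proof gives no numerical estimate of $\delta_0$ or $\theta$. For polynomial equations it would be useful to bound them in terms of the degrees and coefficients.

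We have assumed that the equations have a common solution. Noisy data will generally remove a degenerate solution, and one would like to know how closely the agents then remain near its former position.

Finally, Lemma \ref{L2} relies on the fact that orders of contact between subanalytic sets are given by powers. \L ojasiewicz's theorem extends to functions definable in arbitrary o-minimal structures, which allow contact such as $v=e^{-1/u}$. We do not know whether a common convex Lyapunov function exists in that generality.

\end{document}
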